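# Identifying Power of an Unmeasured Common Factor in Simultaneous Binary Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a triangular system of two binary equations whose errors share a latent factor. Khan, Maurel and Zhang (2023) identify the coefficient of the endogenous regressor when the selection equation has no idiosyncratic shock. To allow for such a shock, they need either two continuous measurements of the factor or a normal factor. We obtain identification with neither. Given an instrument with full support and outcome regressors with convex support, the coefficient is point identified if and only if its absolute value is at most the range of the outcome index plus the range of the factor's contribution to the outcome. If the factor is bounded on one side, no moment or tail condition is needed. If it has full support, we impose tail conditions, and all outcome regressors may then be discrete.

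## 1 Introduction

A common way to model selection on unobservables is to let one latent variable, such as ability, affect both a treatment and an outcome. When both are binary, the data reveal little about this variable directly. Researchers therefore either specify its distribution (Aakvik, Heckman and Vytlacil, 2005) or bring in measurements such as test scores (Carneiro, Hansen and Heckman, 2003; Cunha, Heckman and Schennach, 2010). In this paper we ask what the factor structure identifies when neither is available.

Our starting point is Khan, Maurel and Zhang (2023), hereafter KMZ. Let $U$ and $V$ be the errors of the outcome and selection equations, and let $\alpha_0$ be the coefficient of the treatment. The main theorem of KMZ gives sufficient conditions for identifying $\alpha_0$ when $U=\gamma_0V+\Pi$, with $\Pi$ independent of $V$. In that model the selection error is itself the factor, so no unobservable can move the treatment alone. KMZ point out this limitation and turn to the model
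$$U=\gamma_0W+\eta_1,\qquad V=W+\eta_2, \tag{1.1}$$
with $W,\eta_1,\eta_2$ mutually independent. Their theorem for (1.1) requires two continuous measurements of $W$.

We identify $\alpha_0$ under (1.1) from the two binary responses and the covariates alone, with all three latent distributions unknown. Let $X_1$ be the index of the exogenous outcome regressors. Under the assumptions of Section 2, $\alpha_0$ is point identified if and only if
$$|\alpha_0|\le d(X_1)+|\gamma_0|\,d(W), \tag{1.2}$$
where $d(\cdot)$ is the length of the support. When (1.2) fails, we give the sharp identified set. Without a factor structure the threshold is $d(X_1)$, as KMZ show. The unmeasured factor therefore adds exactly $|\gamma_0|d(W)$.

Section 2 states the main result and relates it to earlier work. Section 3 treats instruments with bounded support, and Section 4 concludes. The theorems are proved in Appendices A and B, using two lemmas proved in Appendices C and D.

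*Notation.* The length $d(\cdot)$ may be infinite. For a measure $\nu$ and a function $\varphi$, $\varphi\nu$ is the measure with density $\varphi$ with respect to $\nu$. Convolution is denoted by $*$, and $\hat\nu(z)=\int e^{-zy}\nu(dy)$.

## 2 Triangular Binary Model with Two Idiosyncratic Shocks

### 2.1 Set-up and Main Identification Result

The model is
$$Y_1=\mathbf 1\{Z_1'\lambda_0+Z_3'\beta_0+\alpha_0Y_2-U>0\},\qquad Y_2=\mathbf 1\{X-V>0\}, \tag{2.1}$$
with $(U,V)$ given by (1.1). Here $X$ is a linear index of $Z_1$ and an instrument $Z_2$. Like KMZ, we treat $X$ as observed, since it comes from a standard single-index problem. The vector $Z_3$ may be empty. Stack $R=(Z_1',Z_3')'$ and $\pi_0=(\lambda_0',\beta_0')'$, so that $X_1=R'\pi_0$. We use the following assumptions.

**N1** The variables $W,\eta_1,\eta_2$ and the vector $(Z_1,Z_2,Z_3)$ are mutually independent. The first coordinate of $\pi_0$ is one, and $\gamma_0\ne0$. The support of $W$ is a nondegenerate interval, possibly unbounded, and $V$ has no atoms. The distribution function $F$ of $\eta_1$ has a continuous, everywhere positive density $f$.

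**N2** The support of $(R,X)$ is $\mathcal R\times\mathbb R$, where $\mathcal R$ is not contained in an affine hyperplane. The characteristic function of $\eta_2$ does not vanish on any interval.

**N3** (a) Either $Ee^{-sW}<\infty$ for all $s>0$, or $Ee^{s|\eta_1|}<\infty$ for all $s>0$.
(b) Each of the hazards $h(a)=f(-a)/F(-a)$ and $h(a)=f(a)/(1-F(a))$ is monotone for large $a$, and satisfies $h(a+1)/h(a)\to1$ and $h(2a)=O(h(a))$ as $a\to\infty$.

**Remark 2.1.** The case $\eta_2=0$ is allowed, and the researcher need not know whether it holds. Full support of $X$ is also assumed by KMZ in their theorem with measurements. Our condition on $\eta_2$ is weaker than theirs, which excludes all zeros of the characteristic function.

**Remark 2.2.** Assumption N3 is used only in part (ii) of the theorem. Condition N3(b) holds for the normal, logistic, Laplace and Student distributions, and it leaves $f$ unrestricted on any bounded set. Condition N3(a) allows either $W$ or $\eta_1$ to be heavy-tailed.

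A *structure* consists of $(\alpha_0,\gamma_0,\pi_0)$ and the three latent distributions. A feature is *identified* if it is the same in every structure that satisfies the maintained numbered assumptions and generates the true choice probabilities. The boundedness conditions on $W$ below concern the true structure only.

**Theorem 2.1.** *Maintain N1 and N2, and let $\Lambda=d(X_1)+|\gamma_0|d(W)$.*

*(i) Suppose $W$ is bounded on at least one side and $\mathcal R$ is convex. Then $\pi_0$ and $\Lambda$ are identified, and $\alpha_0$ is identified if and only if $|\alpha_0|\le\Lambda$. Otherwise its sharp identified set is $\{\alpha:\operatorname{sign}(\alpha_0)\,\alpha>\Lambda\}$. If $\log f$ is not affine on the support of $X_1-\gamma_0W$, then $\gamma_0$ is identified, and so are the distributions of $W$ and $\eta_2$ up to location.*

*(ii) Suppose $W$ is unbounded below, and also maintain N3. Then $(\alpha_0,\pi_0)$ is identified, with no further condition on $\mathcal R$.*

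*In particular, under N1–N3 with $\mathcal R$ convex, (1.2) is necessary and sufficient for identification of $\alpha_0$.*

In part (i), the regressors may vary over an arbitrarily small set. If $W$ is lognormal, gamma or Pareto, for example, every value of $\alpha_0$ is then identified. In part (ii), a single binary regressor is enough. Neither part needs a regressor excluded from the selection equation.

The argument of KMZ does not carry over. It uses the fact that $P(U\le\tau\mid V=x)$ is a function of $\tau-\gamma_0x$, which generally fails once $\eta_2$ is present. We instead eliminate $\eta_2$ without identifying it first. Let $\mu$ and $\rho$ be the laws of $W$ and $\eta_2$, and put
$$\mu_\tau(dw)=F(\tau-\gamma_0w)\mu(dw),\qquad \mu_\infty=\mu .$$
The data reveal $\mu_\tau*\rho$ for $\tau=\infty$ and for each index value $\tau=r'\pi_0+\alpha_0y$, with $(r,y)\in\mathcal R\times\{0,1\}$. Mark an observationally equivalent structure by tildes, so that $\tilde\tau=r'\tilde\pi+\tilde\alpha y$. Cancelling $\rho*\tilde\rho$ gives
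$$\mu_\tau*\tilde\mu_{\tilde\tau'}=\mu_{\tau'}*\tilde\mu_{\tilde\tau}. \tag{2.2}$$

For part (i), we show that (2.2) forces the two structures to agree near the endpoint of the factor's support, apart from one log-affine exception, and that the agreement spreads through the support. For part (ii), we show that $\log\hat\mu_\tau(s)-\log\hat\mu_{\tau'}(s)$ becomes proportional to $\tau-\tau'$ along suitable sequences $s\to\infty$.

**Remark 2.3.** The loading $\gamma_0$ is not always identified. In part (ii), suppose all latent variables are normal. Then $\operatorname{Var}W$ can be varied while the law of $(U,V)$ stays fixed, as in Reiersøl (1950), and this changes $\gamma_0=\operatorname{Cov}(U,V)/\operatorname{Var}W$.

In part (i), let $\eta_1$ be standard Laplace, $W$ uniform on $[0,1]$ and $\gamma_0=-1$. Let $\eta_2$ have density proportional to $e^{x/2}$ on $[0,1]$, and let all index values be at most $-1$. Direct integration gives $P(U\le\tau\mid V=v)=\frac12e^{\tau+v/2}$. The structure with $\tilde W=V$, $\tilde\eta_2=0$ and $\tilde\gamma=-1/2$ therefore generates the same data.

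**Remark 2.4.** Discrete and continuous regressors can be mixed in the setting of part (i). Suppose $\mathcal R$ merely contains a segment parallel to the first axis, and $\log f$ is affine on no interval. Lemma A.1 then gives $\tilde\gamma=\gamma_0$ and, after a location normalization, $\tilde\mu=\mu$. Cancelling $\mu$ in (2.2) identifies $F(r'\pi_0+\alpha_0y-\gamma_0w)$ for all $(r,y)$ and all $w$ in the support of $W$. This is the function that KMZ recover from their two measurements, so their final matching step applies unchanged.

### 2.2 Connection with Prior Literature

Vytlacil and Yildiz (2007) identify $\alpha_0$ by finding a change in $X_1$ that offsets the treatment. Theorem 2.1 of KMZ uses changes in $V$ as well, assuming $\eta_2=0$. Our theorem removes that assumption, and its support condition is necessary as well as sufficient. The last step of part (i) is the matching argument of these two papers, and our proof of necessity adapts a construction of KMZ.

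To our knowledge, the closest results for model (1.1) are also in KMZ. Their Theorem 3.1 uses two linear measurements of $W$. Their appendix on the model with two idiosyncratic shocks has two results without measurements. The first is a non-identification example with a bounded factor and binary $X_1$. The second gives identification when $W$ is known to be normal and $\eta_2$ has no Gaussian component. Part (ii) removes both of these restrictions, at the cost of N3. Part (i) shows that even a bounded factor of unknown distribution has identifying power.

Other work restricts the model in different ways. Han and Vytlacil (2017) use a parametric copula. Kong, Yang and Wang (2022) use several treatments and a known link function. Williams (2019) uses a growing number of binary proxies.

If the joint law of $(U,V)$ were known, one could appeal to Kotlarski (1967) and its descendants, such as Gassiat, Le Corff and Lehéricy (2022) and Lewbel, Schennach and Zhang (2024). Luo (2026) uses boundary and tail arguments for order statistics of continuous measurements. Here the joint distribution function is seen only on two strips, or on finitely many lines, whose relative position is the unknown parameter. Lemma A.1 can be read as a version of Kotlarski's lemma on one arbitrarily thin strip.

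Three of our tools come from elsewhere. Cancelling an unknown convolution factor as in (2.2) is standard in blind channel identification (Xu, Liu, Tong and Kailath, 1995), and Gassiat et al. (2022) use a similar step. Lemma C.1 is a local form of a theorem of Schwartz (1947), and we follow the method of Kahane (1959). Part (ii) is an argument at infinity in the tradition of Chamberlain (1986) and D'Haultfœuille and Maurel (2013), with the argument of a Laplace transform in the role of the large variable.

## 3 Extension to Instruments with Bounded Support

So far $X$ has had full support. The argument for part (i) is local, however, and it only needs the propensity score to reach zero. Consider the following replacement for N2.

**N2′** The support of $(R,X)$ is $\mathcal R\times[\underline x,\bar x]$, where $\mathcal R$ is convex with nonempty interior and $\underline x<\bar x$. The probability $P(Y_2=1\mid X=x)$ is zero at $\underline x$ and positive for $x>\underline x$.

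This assumption involves only observables.

**Theorem 3.1.** *Maintain N1 and N2′, and suppose the true $\log f$ is affine on no interval. Then $\pi_0$ and $\gamma_0$ are identified, and $\alpha_0$ is identified if*
$$|\alpha_0|\le d(X_1)+|\gamma_0|\min\{d(W),d(X)\}. \tag{3.1}$$
*If $\alpha_0\gamma_0>0$, then (3.1) is also necessary.*

When $d(W)\ge d(X)$, the threshold is $d(X_1)+|\gamma_0|d(X)$. KMZ obtain this same threshold for rectangular supports under the restriction $\eta_2=0$. Under the conditions of Theorem 3.1, their identification region thus survives the addition of a selection shock with unknown distribution.

## 4 Conclusion

A common factor can identify the coefficient of a binary treatment even when it is not measured, its distribution is unknown, and each equation has its own shock. Condition (1.2) gives the exact extent of this identifying power.

Our results do not cover every design that KMZ treat under $\eta_2=0$ or with measurements. We leave open the cases of a propensity score bounded away from zero and one, a bounded factor with only discrete regressors, and a full-support factor when N3 fails. Our proofs also rely on limits of Laplace transforms and do not provide rates of estimation.

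## Appendix A. Proof of Theorem 2.1

We repeatedly use the theorem of Titchmarsh (1926): for nonzero locally finite complex measures on $[0,\infty)$,
$$\min\operatorname{supp}(\nu*\nu')=\min\operatorname{supp}\nu+\min\operatorname{supp}\nu'.$$
In particular, a convolution factor whose support starts at $0$ can be cancelled from an identity that holds on $[0,D)$.

**Lemma A.1.** *Let $\mu,\tilde\mu$ be probability measures whose supports are intervals starting at $0$, of lengths $\ell,\tilde\ell\in(0,\infty]$. Let $F,\tilde F$ be distribution functions with continuous positive densities $f,\tilde f$. Let $g,\tilde g>0$ and $D\in(0,\infty]$, and let $T=(a,b)$ be a bounded interval. Suppose*
$$\big(F(t+g\,\cdot)\mu\big)*\tilde\mu=\big(\tilde F(t+\tilde g\,\cdot)\tilde\mu\big)*\mu\quad\text{on }[0,D),\text{ for all }t\in T. \tag{A.1}$$
*Write $\ell_D=\min\{\ell,D\}$ and $\tilde\ell_D=\min\{\tilde\ell,D\}$.*

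*(a) If $g=\tilde g$, then $\tilde\mu=c\mu$ on $[0,D)$ for some $c>0$, and $F=\tilde F$ on $(a,b+g\ell_D)$.*

*(b) If $g\ne\tilde g$, then $\log f$ is affine on $(a,b+g\ell_D)$, and $F=\tilde F$ on $(a,b+\min\{g\ell_D,\tilde g\tilde\ell_D\})$.*

**Lemma A.2.** *Suppose N1 and N3 hold, $W$ is unbounded below, and $g>0$. Then $H(t,s)=E[F(t+gW)e^{-sW}]$ is finite and continuously differentiable in $t$ for $s>0$. For each compact interval $J$, the function*
$$\Omega(s)=\log\frac{\max_{t\in J}\partial_t\log H(t,s)}{\min_{t\in J}\partial_t\log H(t,s)}$$
*satisfies $(\log S)^{-1}\int_1^S\Omega(s)\,ds/s\to0$ as $S\to\infty$.*

**Step 1: the identity (2.2).** Fix an observationally equivalent structure. We have
$$P(Y_1=1,Y_2=1\mid r,x)=P(U\le r'\pi_0+\alpha_0,\ V\le x),$$
$$P(Y_1=1,Y_2=0\mid r,x)=P(U\le r'\pi_0,\ V>x),$$
and $P(Y_2=1\mid x)=P(V\le x)$. These functions are continuous, so they are determined on the whole support. Since $P(U\le\tau,V\in\cdot)=\mu_\tau*\rho$,
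$$\mu_\tau*\rho=\tilde\mu_{\tilde\tau}*\tilde\rho \tag{A.2}$$
for every $(r,y)$, and also for $\tau=\tilde\tau=\infty$. The two sides of (2.2) therefore agree after convolution with $\rho*\tilde\rho$. By N2, the characteristic function of $\rho*\tilde\rho$ is nonzero on a dense set, so (2.2) follows.

Take $W$ and $\tilde W$ independent. The case $\tau'=\infty$ of (2.2) reads
$$E\big[F(\tau-\gamma_0W)-\tilde F(\tilde\tau-\tilde\gamma\tilde W)\ \big|\ W+\tilde W\big]=0. \tag{A.3}$$

**Step 2: normalizations.** Let $K$ be the distribution function of $\eta_2$. The data identify
$$P(U\le\tau,V\le x)-P(U\le\tau)P(V\le x)=\operatorname{Cov}\big(F(\tau-\gamma_0W),K(x-W)\big).$$
This covariance has the sign of $\gamma_0$ if $K(x-W)$ is nondegenerate, and is zero otherwise. Nondegeneracy holds for some $x$, because distinct translates of $K$ differ. Hence $\gamma_0$ and $\tilde\gamma$ have the same sign.

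Changing the signs of $(W,\eta_2,\gamma_0)$ in both structures preserves (A.2). So in part (i) we may assume that $W$ is bounded below. Replacing $(Y_1,R,\alpha_0,\gamma_0,\eta_1)$ by $(1-Y_1,-R,-\alpha_0,-\gamma_0,-\eta_1)$ preserves the model and the assumptions. So in both parts we may assume that $g=-\gamma_0>0$ and $\tilde g=-\tilde\gamma>0$.

Next, $W$ is bounded below if and only if $\tilde W$ is. Suppose $W\ge w_0$ and $\tilde W$ is unbounded below. The event $\{W+\tilde W<-n\}$ has positive probability. For large $n$, on this event,
$$\tilde F(\tilde\tau+\tilde g\tilde W)<F(\tau+gw_0)\le F(\tau+gW),$$
contradicting (A.3). The converse is symmetric.

**Step 3: identification in part (i).** Shift each factor so that its support starts at $0$, absorbing the shifts in the shocks. The set $\mathcal R$ has nonempty interior. Fix $y$ and an interior point of $\mathcal R$, and vary its first coordinate $t$. Both indices equal $t$ plus a constant. Thus (2.2) with $\tau'=\infty$ gives (A.1), with $D=\infty$, for translates of $F$ and $\tilde F$.

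We claim that $g\ell=\tilde g\tilde\ell$. Suppose, say, that $g\ell<\tilde g\tilde\ell$, and choose $w_1<\tilde\ell$ with $\tilde gw_1>g\ell$. The event $\{W+\tilde W>\ell+w_1\}$ has positive probability and forces $\tilde W>w_1$. On this event, Lemma A.1 gives
$$\tilde F(\tilde\tau+\tilde g\tilde W)>\tilde F(\tilde\tau+g\ell)=F(\tau+g\ell)\ge F(\tau+gW),$$
contradicting (A.3).

In either case of Lemma A.1 we now obtain, by continuity,
$$F(r'\pi_0+\alpha_0y+gw)=\tilde F(r'\tilde\pi+\tilde\alpha y+gw) \tag{A.4}$$
for all $r\in\mathcal R$, $y\in\{0,1\}$ and $w\in\operatorname{supp}W$. Differentiating in $r$ shows that $\tilde\pi$ is proportional to $\pi_0$. Both have first coordinate one, so they are equal. Hence $\pi_0$ and $\Lambda$ are identified.

Let $I$ be the support of $X_1+gW$, a closed interval of length $\Lambda$. By (A.4),
$$\tilde F(u)=F(u),\qquad \tilde F(u+\tilde\alpha)=F(u+\alpha_0)\qquad(u\in I). \tag{A.5}$$
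If $|\alpha_0|\le\Lambda$, choose $u\in I$ with $u+\alpha_0\in I$. Then $\tilde F(u+\tilde\alpha)=\tilde F(u+\alpha_0)$, so $\tilde\alpha=\alpha_0$.

If $g\ne\tilde g$, Lemma A.1(b) makes $\log f$ affine near every interior point of $I$, and hence on $I$. Outside this case $g=\tilde g$, and Lemma A.1(a) gives $\mu=\tilde\mu$. The transform $\hat\mu$ is analytic in the right half-plane, continuous up to the boundary and not identically zero. It therefore vanishes on no interval of the imaginary axis, and (A.2) gives $\rho=\tilde\rho$.

**Step 4: the identified set in part (i).** Suppose $\alpha_0>\Lambda$; the case $\alpha_0<-\Lambda$ is symmetric. Write $I=[u_0,u_1]$. Since $F(u_0+\alpha_0)>F(u_1)$, (A.5) implies $\tilde\alpha>\Lambda$.

Conversely, take any $\tilde\alpha>\Lambda$. Both $u_0+\tilde\alpha$ and $u_0+\alpha_0$ exceed $u_1$. So there is a $C^1$ function $\psi$ with $\psi'>0$ such that
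$$\psi(u)=u\ \text{ for }u\le u_1,\qquad \psi(u)=u-\tilde\alpha+\alpha_0\ \text{ for }u\ge u_0+\tilde\alpha.$$
Set $\tilde F=F\circ\psi$ and keep $\pi_0,\gamma_0,\mu,\rho$. Then (A.5) holds, so the choice probabilities are unchanged. The new structure satisfies N1 and N2. It satisfies N3 if the true one does, because the tails of $F$ are only translated.

**Step 5: part (ii).** By Step 2, Lemma A.2 applies to both structures. By N2 there are finitely many points $(r,y)\in\mathcal R\times\{0,1\}$ whose differences span the whole space. Let $J$ contain $0$ and their index values under both structures. Taking Laplace transforms in (2.2) gives, for any two of these points,
$$\log H(\tau,s)-\log H(\tau',s)=\log\tilde H(\tilde\tau,s)-\log\tilde H(\tilde\tau',s).$$
Since $\Omega,\tilde\Omega\ge0$, Lemma A.2 yields $s_n\to\infty$ with $\Omega(s_n)+\tilde\Omega(s_n)\to0$. By the mean value theorem,
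$$\tilde\tau-\tilde\tau'=c_n(1+o(1))(\tau-\tau'),\qquad c_n=\frac{\partial_t\log H(0,s_n)}{\partial_t\log\tilde H(0,s_n)}.$$
Some pair has $\tau\ne\tau'$, so $c_n$ has a finite limit $c$. The spanning property gives $(\tilde\pi,\tilde\alpha)=c(\pi_0,\alpha_0)$, and the first coordinate gives $c=1$. ∎

## Appendix B. Proof of Theorem 3.1

Set $\underline x=0$ and $D=\bar x$. In any observationally equivalent structure, the support of $V$ starts at $0$. Its two independent summands are then bounded below, and we may shift them so that both supports start at $0$.

For $x\in[0,D]$, the data give $P(V\le x)$ and $P(U\le\tau,V\le x)$ for every index value. For an untreated index, the latter is the difference between the values of $P(Y_1=1,Y_2=0\mid r,\cdot)$ at $0$ and at $x$. The value at $0$ is $P(U\le\tau)$. Since $K(x-W)$ is nondegenerate for $0<x<\ell_D$, the covariance in Step 2 above identifies the sign of $\gamma_0$. We may again take $g=-\gamma_0>0$, which leaves $\alpha_0\gamma_0$ unchanged.

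Now (A.2) holds on $[0,D)$. Titchmarsh's theorem cancels $\rho*\tilde\rho$, so (2.2) holds on $[0,D)$. The hypothesis on $f$ excludes case (b) of Lemma A.1. Hence $g=\tilde g$, and (A.4) holds for $0\le w\le\ell_D$. As in Step 3 above, $\tilde\pi=\pi_0$, and (A.5) holds with $I=\operatorname{supp}X_1+[0,g\ell_D]$. This identifies $\alpha_0$ under (3.1).

Finally, suppose $\alpha_0\gamma_0>0$ and (3.1) fails. Then $\alpha_0<0$, and $I+\alpha_0$ lies strictly to the left of $I$. Treated individuals have $W\le\ell_D$, so their choice probabilities involve $F$ only on $I+\alpha_0$. Those of the untreated involve $F$ only on $[\min I,\infty)$. Stretching the gap between these sets, as in Step 4 above, changes $\alpha_0$ and leaves the data unchanged. ∎

## Appendix C. Proof of Lemma A.1

We use three classical facts. For the first two see Boas (1954), and for the third see Titchmarsh (1986, §3.9).

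* **(F1)** (Paley–Wiener, Ahlfors–Heins.) If the support of a complex measure $\nu$ has convex hull $[u,v]$, then for almost every $\theta$, $r^{-1}\log|\hat\nu(re^{i\theta})|\to\max\{-u\cos\theta,-v\cos\theta\}$ as $r\to\infty$. If $\hat\nu(s)=O(e^{-cs})$ for real $s\to\infty$, then $u\ge c$.
* **(F2)** (Lindelöf.) If a quotient of entire functions of exponential type is entire, then it has exponential type.
* **(F3)** (Jensen, Landau.) Let $q$ be analytic on $|z-z_0|\le r$, with $|q(z)/q(z_0)|\le e^M$ and $M\ge1$. Then $q$ has $O(M)$ zeros $z_k$ in $|z-z_0|\le r/2$, and $q'(z)/q(z)=\sum_k(z-z_k)^{-1}+O(M/r)$ on $|z-z_0|\le r/4$. The constants are absolute.

Write $(\nu\star\varphi)(t)=\int\varphi(t+y)\nu(dy)$, so that $\nu\star(\nu'\star\varphi)=(\nu*\nu')\star\varphi$.

**Lemma C.1.** *Let $\mathcal N$ be a family of complex measures on $[0,\varepsilon]$ whose transforms have no common zero in $\mathbb C$. Let $\varphi$ be continuous. If $\nu\star\varphi=0$ on a fixed interval of length $10\varepsilon$ for every $\nu\in\mathcal N$, then $\varphi$ has a zero.*

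*Proof.* After reflecting and translating $\varphi$, we have $\varphi*\nu=0$ on $(-5\varepsilon,5\varepsilon)$. Let $\varphi_+$ and $\varphi_-$ be the restrictions of $\varphi$ to $[0,4\varepsilon]$ and $[-4\varepsilon,0)$. Since $(\varphi_++\varphi_-)*\nu=0$ on $[-3\varepsilon,4\varepsilon]$,
$$\varphi_+*\nu=C_\nu+Q_+,\qquad \varphi_-*\nu=-C_\nu+Q_-,$$
where $C_\nu,Q_+,Q_-$ are supported in $[0,\varepsilon]$, $[4\varepsilon,5\varepsilon]$ and $[-4\varepsilon,-3\varepsilon]$.

For $\nu,\nu'\in\mathcal N$, both $C_\nu*\nu'$ and $C_{\nu'}*\nu$ equal the restriction of $\varphi_+*\nu*\nu'$ to $[0,2\varepsilon]$. So $q=\hat C_\nu/\hat\nu$ is the same for all nonzero $\nu\in\mathcal N$. It is entire because there is no common zero, and it has exponential type by (F2). Moreover,
$$q=\hat\varphi_+-\hat Q_+/\hat\nu=-\hat\varphi_-+\hat Q_-/\hat\nu .$$
By (F1), the first expression tends to zero along almost every ray in the right half-plane, and the second does so in the left half-plane. The Phragmén–Lindelöf and Liouville theorems give $q=0$. Hence $\varphi_+*\nu$ vanishes below $4\varepsilon$, and Titchmarsh's theorem gives $\varphi=0$ on $[0,3\varepsilon]$. ∎

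**Lemma C.2.** *Let $\nu_1,\nu_2$ be complex measures whose supports are compact and have minimum $0$. There are $s_n\in\mathbb C$ with $\operatorname{Re}s_n\to\infty$ such that, for $j=1,2$,*
$$\log|\hat\nu_j(s_n)|=o(\operatorname{Re}s_n),\qquad \hat\nu_j(s_n+z)/\hat\nu_j(s_n)\to1\ \text{ locally uniformly in }z.$$

*Proof.* By (F1), choose $|\theta|<\pi/4$ such that $\log|\hat\nu_j(z_r)|=o(r)$ at $z_r=re^{i\theta}$, for both $j$. Each $\hat\nu_j$ is bounded in the right half-plane. So (F3) applies on the disc of radius $r/2$ about $z_r$, with $M=o(r)$.

On the concentric disc of radius $r/8$, each $|z-z_k|^{-1}$ has area mean $O(1/r)$. Hence the mean of $|\hat\nu_j'/\hat\nu_j|$ on that disc is $o(1)$. By subharmonicity, the mean of $\big|\log|\hat\nu_j|\big|$ on it is $o(r)$.

Fix $N>2$. By Fubini's theorem and Markov's inequality, there are points $s$ with $|s-z_r|\le r/16$ such that, for both $j$, $\log|\hat\nu_j(s)|=o(r)$ and the area integral of $|\hat\nu_j'/\hat\nu_j|$ over $|z-s|\le N$ tends to zero. A zero within distance $N-1$ of $s$ would make this integral at least $2\pi$, by the argument principle. So eventually there is none, and the mean value inequality gives $\hat\nu_j'/\hat\nu_j\to0$ uniformly on $|z-s|\le N-2$. A diagonal choice as $N\to\infty$ completes the proof. ∎

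We now prove Lemma A.1.

**Step 1: $F=\tilde F$ on $T$.** Fix a small $\varepsilon<D$. For real $s>0$, let $E_s$ denote expectation when $Y$ has law proportional to $e^{-sy}\mu(dy)$ on $[0,\varepsilon)$. Define $\tilde E_s$ likewise. Both supports contain $0$, so both normalizing constants are $e^{-o(s)}$.

Integrate $e^{-sy}$ over $[0,\varepsilon)$ against (A.1). This gives double integrals over a triangle, and extending them to the square $[0,\varepsilon)^2$ costs $O(e^{-\varepsilon s})$. Therefore, uniformly in $t\in T$,
$$E_sF(t+gY)=\tilde E_s\tilde F(t+\tilde gY)+O(e^{-\varepsilon s/2}). \tag{C.1}$$
Both laws concentrate at $0$ as $s\to\infty$, which proves the claim.

**Step 2: if $\log f$ is not affine on $T$, then $g=\tilde g$.** In this case the distributions $f$ and $f'$ are linearly independent on $T$. So there are $\chi_1,\chi_2\in C_c^\infty(T)$ such that the smooth functions $\Phi_j(y)=\int\chi_j(t)F(t+y)dt$ satisfy
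$$(\Phi_1'(0),\Phi_1''(0))=(1,0),\qquad(\Phi_2'(0),\Phi_2''(0))=(0,1).$$
For $\varepsilon$ small enough, Step 1 and (C.1) give $E_s\Phi_j(gY)=\tilde E_s\Phi_j(\tilde gY)+O(e^{-\varepsilon s/2})$.

Let $m(s)$ and $v(s)$ be the mean and variance of $Y$ under $E_s$. Then $m\to0$, $m'=-v$ and $v\le\varepsilon m$. For every small $x>0$, $\mu$ charges both $[0,x]$ and $[2x,3x]$, so $v\ge c_xe^{-4xs}$ with $c_x>0$. Exponentially small terms are therefore $o(v)$. This applies in particular to the probability that $Y$ exceeds a fixed positive number. Taylor expansion about $m$ now gives
$$E_s\Phi_j(gY)=\Phi_j(gm)+\tfrac12g^2v\,\Phi_j''(0)+o(v),$$
and similarly with tildes.

Taking $j=1$ yields $gm-\tilde g\tilde m=o(v+\tilde v)$, so $\tilde m/m\to g/\tilde g$. Taking $j=2$ then yields $g^2v-\tilde g^2\tilde v=o(v+\tilde v)$. Integrating this from $s$ to $\infty$ gives $\tilde m/m\to g^2/\tilde g^2$. Hence $g=\tilde g$.

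**Step 3: proof of (b).** Let $g\ne\tilde g$. By Steps 1 and 2, $F$ and $\tilde F$ agree on $T$ with a function $F_0$ whose derivative is $Ce^{\vartheta u}$ on all of $\mathbb R$, with $C>0$. For $t\in T$,
$$F_0(t+u)=F_0(t)+f(t)\int_0^ue^{\vartheta x}dx.$$
So there is a locally finite signed measure $\nu$, not depending on $t$, such that (A.1) reads
$$\big((F-F_0)(t+g\,\cdot)\mu\big)*\tilde\mu-\big((\tilde F-F_0)(t+\tilde g\,\cdot)\tilde\mu\big)*\mu+f(t)\nu=0\quad\text{on }[0,D).$$

Let $u^*=\inf\{u>a:F(u)\ne F_0(u)\}\ge b$, and define $\tilde u^*$ likewise. By Titchmarsh's theorem, the support of the first term starts at $(u^*-t)/g$ if this is less than $\ell$. Otherwise the term is zero. Similarly, the second term starts at $(\tilde u^*-t)/\tilde g$ or is zero. The third starts at a fixed point or is zero.

Suppose $u^*<b+g\ell_D$. For all $t$ near $b$, the earliest starting point is then below $D$, so it must be shared by two terms. But the three starting points are affine in $t$ with distinct slopes $-1/g$, $-1/\tilde g$ and $0$. Ties thus occur for at most three values of $t$, a contradiction. Hence $u^*\ge b+g\ell_D$, and by symmetry $\tilde u^*\ge b+\tilde g\tilde\ell_D$. This proves (b).

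**Step 4: if $g=\tilde g$, then $\tilde\mu=c\mu$ near $0$.** Rescale so that $g=\tilde g=1$. Take $\varepsilon<\min\{D,(b-a)/30\}$ and put $T_k=(a,b-k\varepsilon)$. Let $\mu_0$ be the restriction of $\mu$ to $[0,\varepsilon)$. For a signed measure $\delta$ on $[0,\varepsilon)$ and $\operatorname{Re}s>0$, let $A_s$ and $B_s$ be the $y$-marginal and the $x$-marginal of
$$e^{-s(x+y)}\mathbf 1\{x+y<\varepsilon\}\,\mu_0(dy)\,\delta(dx).$$
Locally uniformly in $z$,
$$\hat A_s(z)=\hat\mu_0(s+z)\hat\delta(s)+O(e^{-\varepsilon\operatorname{Re}s}),\qquad \hat B_s(z)=\hat\mu_0(s)\hat\delta(s+z)+O(e^{-\varepsilon\operatorname{Re}s}). \tag{C.2}$$

In this step, let $\delta$ be the restriction of $\tilde\mu$ to $[0,\varepsilon)$. The measure $\nu_s=A_s-B_s$ has total mass zero. By (A.1) and Step 1, $\nu_s\star F=0$ on $T_1$. Put
$$q=\hat\delta/\hat\mu_0,\qquad \omega=(y\mu_0)*\delta-\mu_0*(y\delta),$$
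so that $q'=\hat\omega/\hat\mu_0^2$.

Suppose $0\in\operatorname{supp}\omega$, and apply Lemma C.2 to $\mu_0$ and $\omega$. Then $q'(s_n+z)/q'(s_n)\to1$ locally uniformly. By (C.2),
$$\frac{\hat\nu_{s_n}(z)}{\hat\omega(s_n)}=-\frac{\hat\mu_0(s_n+z)}{\hat\mu_0(s_n)}\cdot\frac{q(s_n+z)-q(s_n)}{q'(s_n)}+o(1)\longrightarrow-z$$
locally uniformly. Let $N_n$ be the measure on $[0,\varepsilon]$ with density $y\mapsto\nu_{s_n}([0,y])$. Its transform is $\hat\nu_{s_n}(z)/z$, so the $\hat N_n$ have no common zero. Integration by parts gives $N_n\star f=-\nu_{s_n}\star F=0$ on $T_1$. Lemma C.1 then contradicts $f>0$.

Thus $\omega$ vanishes near $0$. Since $\hat\mu_0(s)=e^{-o(s)}$ for real $s\to\infty$, $q'(s)$ decays exponentially. So $q(s)$ converges exponentially fast to a constant $c$, and $\hat\delta(s)-c\hat\mu_0(s)$ decays exponentially. By (F1), $\tilde\mu=c\mu$ near $0$. Here $c>0$ because $0\in\operatorname{supp}\tilde\mu$.

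**Step 5: proof of (a).** Let $L\in(0,D]$ be maximal such that $\tilde\mu=c\mu$ on $[0,L)$. Cancelling $\mu$ in (A.1) on $[0,L)$ gives
$$F=\tilde F\quad\text{on }(a,b+\min\{L,\ell\}).$$
It remains to show that $L=D$. If $L>\ell$, then $\tilde\mu$ has no mass on $(\ell,L)$. Its support is an interval, so it has no mass beyond $\ell$, and $L=D$.

Suppose then that $L\le\ell$ and $L<D$. Decrease $\varepsilon$ so that $L+\varepsilon<D$. Let $\delta$ be the restriction of $\tilde\mu-c\mu$ to $[L,L+\varepsilon)$, translated to $[0,\varepsilon)$. By maximality, $0\in\operatorname{supp}\delta$. Put $G=F(\cdot+L)$.

For $t\in T_1$ we have $F(t+\cdot)=\tilde F(t+\cdot)$ on $[0,L+\varepsilon)$. Subtracting $c\,(F(t+\cdot)\mu)*\mu$ from both sides of (A.1) therefore gives
$$(F(t+\cdot)\mu)*\delta=(G(t+\cdot)\delta)*\mu\quad\text{on }[0,\varepsilon).$$
With the present $\delta$, this implies $A_s\star F=B_s\star G$ on $T_1$. Apply Lemma C.2 to $\mu_0$ and $\delta$, and divide $A_{s_n}$ and $B_{s_n}$ by $\hat\mu_0(s_n)\hat\delta(s_n)$. By (C.2), we obtain measures $A_n,B_n$ on $[0,\varepsilon]$ with
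$$A_n\star F=B_n\star G\ \text{ on }T_1,\qquad \hat A_n\to1,\quad\hat B_n\to1\ \text{ locally uniformly}. \tag{C.3}$$

We claim that for each $\zeta\in\mathbb C$ there is a measure $\kappa$ on $[0,2\varepsilon]$ with $\hat\kappa(\zeta)\ne0$ and $\kappa\star(G-F)=0$ on $T_3$. Let $\Delta_{mn}=A_m*B_n-A_n*B_m$. By (C.3), $\Delta_{mn}\star F=\Delta_{mn}\star G=0$ on $T_2$.

If every $\Delta_{mn}$ is zero, letting $n\to\infty$ in its transform gives $A_m=B_m$. Then $\kappa=A_m$ works for large $m$.

Otherwise fix $\Delta=\Delta_{mn}\ne0$, and let $k\ge0$ be the order of vanishing of $\hat\Delta$ at $\zeta$. There is a measure $\kappa$ on $[0,2\varepsilon]$ with $\hat\kappa(z)=\hat\Delta(z)/(z-\zeta)^k$. It is obtained by applying $k$ times the operation that replaces a measure $\nu$ by the density $y\mapsto\int_{[0,y]}e^{\zeta(y-x)}\nu(dx)$. We have $\hat\kappa(\zeta)\neq0$. On $T_2$, both $\kappa\star F$ and $\kappa\star G$ are annihilated by $(\partial_t+\zeta)^k$ in the sense of distributions. Each is therefore a polynomial times $e^{-\zeta t}$. For such a function $p$, (C.3) gives $A_n\star p\to p$ and $B_n\star p\to p$, because all derivatives of $\hat A_n$ and $\hat B_n$ at $\zeta$ tend to zero. Passing to the limit in
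$$A_n\star(\kappa\star F)=B_n\star(\kappa\star G)\quad\text{on }T_3$$
proves the claim.

The interval $T_3$ has length greater than $20\varepsilon$, so Lemma C.1 shows that $G-F$ has a zero. This is impossible, since $L>0$ and $F$ is strictly increasing. Hence $L=D$. ∎

## Appendix D. Proof of Lemma A.2

Put $A=-gW$, which is unbounded above. Rescaling $s$ does not affect the conclusion, so we may write $H(t,s)=E[F(t-A)e^{sA}]$. Let $h(a)=f(-a)/F(-a)$. By N3(b), $h$ grows at most polynomially, and $h(a-t)/h(a)\to1$ uniformly for $t$ in compact sets. If $h$ is unbounded, it is eventually nondecreasing, and there is $c>0$ with
$$-\log F(t-a)\ge\int_{a/4}^{a/2}h(x)dx\ge c\,a\,h(a)\qquad(t\in J,\ a\text{ large}). \tag{D.1}$$
Whether or not $h$ is bounded, it follows that $f$ is bounded on the left tail. The same argument applies to the right tail.

Under the first alternative in N3(a), $H$ is clearly finite. Under the second, $F(-a)$ decays faster than every exponential, so $H$ is again finite. The polynomial bound on $h$ then justifies $\partial_tH(t,s)=E[f(t-A)e^{sA}]$, which is positive and continuous.

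For any fixed $a_0>0$, the event $\{A<a_0\}$ contributes $O(e^{sa_0})$ to $H$ and to $\partial_tH$. Some bounded interval beyond $a_0+1$ contributes at least a positive multiple of $e^{s(a_0+1)}$. Hence $\{A<a_0\}$ is negligible as $s\to\infty$, uniformly on $J$.

**Case 1: $h$ is bounded.** It then has a limit $h_\infty\ge0$. Both $F(t-a)/F(-a)$ and $f(t-a)/f(-a)$ tend to $e^{h_\infty t}$ as $a\to\infty$, uniformly on $J$. So $H(t,s)/H(0,s)$ and $\partial_tH(t,s)/\partial_tH(0,s)$ have the same uniform limit, and $\Omega(s)\to0$.

**Case 2: $h$ is unbounded.** Fix $\varepsilon\in(0,1)$ and let $t_0=\min J$. Choose $a_0>0$ so that $h$ is nondecreasing beyond $a_0$ and, for all $a\ge a_0$ and $t\in J$, (D.1) holds together with
$$e^{-\varepsilon}\le\frac{h(a-t)}{h(a)}\le e^{\varepsilon},\qquad 0\le h(a-t_0)-h(a-t)\le\frac{\varepsilon c}{2}h(a).$$
Let $I_s=\{a\ge a_0:h(a)\le2s/c\}$. For $a\ge a_0$ outside this interval,
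$$(1+h(a))F(t-a)e^{sa}\le(1+h(a))e^{-c\,a\,h(a)/2},$$
which is bounded. That region is therefore negligible as well.

Let $m_t(s)$ be the mean of $h(A)$ under the weights $F(t-A)e^{sA}\mathbf 1\{A\in I_s\}$. Let $m(s)$ be its mean under the weights $F(t_0-A)e^{sA}\mathbf 1\{A\ge a_0\}$. The preceding bounds give, uniformly on $J$,
$$e^{-\varepsilon+o(1)}\le\frac{\partial_t\log H(t,s)}{m_t(s)}\le e^{\varepsilon+o(1)},\qquad m(s)=(1+o(1))\,m_{t_0}(s)=O(s).$$

Multiplying weights by a nondecreasing function cannot lower the mean of a nondecreasing function. In particular, $m$ is nondecreasing. On $I_s$,
$$0\le\partial_a\log\frac{F(t-a)}{F(t_0-a)}=h(a-t_0)-h(a-t)\le\varepsilon s .$$
Thus moving from $t_0$ to $t$ raises the mean on $I_s$ by no more than replacing $e^{sa}$ with $e^{(1+\varepsilon)sa}$ would. Restoring the region above $I_s$ can only raise it further. Hence
$$m_{t_0}(s)\le m_t(s)\le m((1+\varepsilon)s),$$
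and therefore
$$\Omega(s)\le2\varepsilon+o(1)+\log m((1+\varepsilon)s)-\log m(s).$$
The integral of the last difference telescopes:
$$\int_1^S\log\frac{m((1+\varepsilon)s)}{m(s)}\,\frac{ds}{s}=\int_S^{(1+\varepsilon)S}\log m(s)\,\frac{ds}{s}+O(1)\le\varepsilon\log S+O(1).$$
So the upper limit of $(\log S)^{-1}\int_1^S\Omega(s)\,ds/s$ is at most $3\varepsilon$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎
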